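# Nearly tight round bounds for exact bargaining in robust coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long $N$ agents must communicate to find an exact payoff in the robust core, when each agent knows the values of the coalitions it belongs to. Messages have polynomial length and local computation is unrestricted. We give a deterministic protocol that finds such a payoff, or detects that none exists, in $4N^{3/2}+2$ broadcast rounds. We then prove that every protocol, even a randomized one, needs $\Omega(N^{3/2}/\log^2N)$ rounds on some games whose values have $O(N^{3/2})$ bits. If proper coalitions have at most $s$ members, where $s$ exceeds a constant multiple of $\log N$, both bounds hold with $N\min\{s,\sqrt N\}$ in place of $N^{3/2}$. For unrestricted coalitions on $Q$-connected time-varying networks, the worst-case time is $QN^{5/2}$ up to logarithmic factors.

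## I. Introduction

A payoff belongs to the core of a coalitional game if no group of agents can do better on its own. When the coalitional values are uncertain, one asks for a payoff with this property in every scenario, that is, in the robust core [1].

Nedić and Bauso [2] introduced a bargaining model for finding such a payoff without a central authority. Each agent knows only the values of its own coalitions and talks to neighbors that change over time. They proved convergence of an averaging and projection protocol. Raja and Grammatico [1] extended it to paracontractions, with the aim of obtaining faster protocols. These results, like those for the allocation process in [3], guarantee convergence in the limit. They leave open how much negotiation the problem requires. Procaccia and Rosenschein [4] studied the bit complexity of the core in a different model, where agents hold private resources and utilities.

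The closest quantitative results concern distributed linear programming. Constraints consensus [5] terminates in finite time on time-varying networks. Assadi, Karpov and Zhang [7] gave a distributed version of Clarkson's algorithm [6]. For the $2^N$ constraints of the core and polynomial communication, it uses $O(N^2/\log N)$ rounds. Interior-point methods give bounds that grow with the required precision [10]. The lower bounds on rounds in [7], and on bits in [8], [9], use privately held constraints with general coefficients. They do not apply to bargaining, where coefficients are $0$ or $1$ and *every member of a coalition knows its constraint*.

*Motivational example*: Consider the energy community of [1], in which each prosumer knows bounds on the savings of the groups it could join. A prosumer cannot transmit all $2^{N-1}$ of these numbers, so it must choose which objections to raise. An objection by a large group is hard to single out, since there are many large groups. On the other hand, many prosumers are able to raise it. We show that these two effects balance at groups of size $\sqrt N$.

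*Contribution*: We determine, up to logarithmic factors, the round complexity of exact bargaining with polynomial-length messages and unrestricted local computation. Let $s$ bound the size of proper coalitions, and put $\bar s:=\min\{s,\sqrt N\}$.

- We give a deterministic protocol that stops after $4N\bar s+2$ broadcast rounds, whatever the values are. It returns the least-norm point of the robust core, or the least stabilizing subsidy if the robust core is empty (Section III).
- For $s$ at least a constant multiple of $\log N$, every protocol needs $\Omega(N\bar s/\log^2N)$ rounds on some games with $O(N^{3/2})$-bit values. On a path, this number is multiplied by the time needed to cross the network (Section IV).
- For $s=N$, the lower bound persists with $N$ superadditive scenarios, and with exponentially many convex scenarios. A single convex game needs only one round (Section IV).

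*Notation*: The incidence vector of a coalition $S$ is $\mathbf 1_S$, the all-ones vector is $\mathbf 1$, and $x(S):=\mathbf 1_S^\top x$. We write $[M]:=\{0,\dots,M-1\}$. Norms are Euclidean and $\log$ has base two. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except that statements about polynomial-length messages may depend on the polynomial.

## II. Background on Coalitional Games

Let $\mathcal I=\{1,\dots,N\}$, where $N\ge2$, and let $1\le s\le N$. The *admissible* coalitions are $\mathcal I$ and the nonempty sets of at most $s$ agents. They form the family $\mathcal S$. The usual model is $s=N$.

**Definition 1 (Robust game and robust core [1]).** A robust game is a finite set $\mathcal V$ of scenarios $v:\mathcal S\to\mathbb R$ that agree on $\mathcal I$. Its envelope is $\bar v(S):=\max_{v\in\mathcal V}v(S)$. Its robust core is
$$\mathcal C_0:=\{x\in\mathbb R^N\mid x(\mathcal I)=\bar v(\mathcal I),\ \ x(S)\ge\bar v(S)\ \ \forall S\in\mathcal S\}.$$
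A vector $x$ *violates* $S$ if $x(S)<\bar v(S)$. $\square$

**Assumption 1 (Bargaining information).** The input of agent $i$ consists of the values $v(S)$ with $v\in\mathcal V$ and $i\in S\in\mathcal S$. $\square$

These values define the agent's bounding sets in [1], [2].

**Remark 1.** In [1], scenarios are observed over time and each recurs in every window of $Q+1$ steps. Assumption 1 then holds after the first window. This adds $Q+1$ steps to our upper bound and does not affect our lower bound. $\square$

**Definition 2 (Protocol).** At each step, every agent sends a message of $b$ bits to its current out-neighbors. The message is an arbitrary function of the agent's input and the messages it has received. A randomized protocol may also use shared random bits. The protocol *finds a core payoff* if each agent $i$ outputs a number $x_i$ and $x\in\mathcal C_0$. $\square$

**Assumption 2 (Flooding time).** The agents know a number $\Delta$ such that a message issued at any step, and relayed by everyone, reaches all agents within $\Delta$ steps. $\square$

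A *broadcast round*, in which each agent sends a record to all others, thus takes $\Delta$ steps. A network is *$Q$-connected* if the union of any $Q$ consecutive graphs is strongly connected. In that case one can take $\Delta=(N-1)Q$.

## III. A Finite-Time Bargaining Protocol

Clarkson's method [6] samples constraints according to weights and raises the weights of violated ones. Our agents also put weights on *bundles* of constraints. We will show that each agent can list in advance a small family of bundles, one of which is its entire share of an optimality certificate.

### A. Distributed bargaining algorithm

Let $\mathcal R\subseteq\mathcal S$ contain $\mathcal I$. Among the vectors that violate no member of $\mathcal R$, consider those minimizing $x(\mathcal I)$, and let $x^{\mathcal R}$ be the one of least norm. Put $x^*:=x^{\mathcal S}$.

If $x^*(\mathcal I)=\bar v(\mathcal I)$, then $x^*$ is the least-norm point of $\mathcal C_0$. Otherwise $\mathcal C_0$ is empty, and $x^*(\mathcal I)-\bar v(\mathcal I)$ is the least subsidy that makes it nonempty, known as the cost of stability [11].

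Fix an order of the coalitions. A *representation* of $c\in\mathbb R^N$ is a vector $\lambda\in\mathbb R_{\ge0}^{\mathcal S}$ with $\sum_S\lambda_S\mathbf 1_S=c$. One representation is *better* than another if it has larger $\sum_S\lambda_S\bar v(S)$, with ties broken lexicographically. The best representation is a vertex of a polytope defined by $N$ equations, so its support has at most $N$ coalitions. The same holds if only some coalitions are allowed.

A *bundle* is a set of coalitions. It is violated if one of its members is violated. Agent $i$ prepares two lists:

- The first contains the bundle $\{S\}$ for each $S\ni i$ with $|S|\le\bar s$. It has at most $(N+1)^{\bar s}$ entries.
- The second has one entry for each $c\in\{0,\dots,N\}^N$ that can be represented by coalitions containing $i$. The entry is the support of the best such representation. This list has at most $(N+1)^N$ entries.

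All entries start with weight one. Let $\eta:=1/(4N^2)$. A *net* for a list is a sublist such that every $x$ violating none of its entries violates at most an $\eta$ fraction of the list's weight. Round $t$ has three parts.

1. Each agent broadcasts a net of at most $4N^4$ entries for each of its lists, together with the envelope values of the coalitions involved.
2. Each agent computes $x^t:=x^{\mathcal R}$, where $\mathcal R$ consists of $\mathcal I$ and all coalitions broadcast in this round.
3. Each agent multiplies by $N+1$ the weight of each of its entries that $x^t$ violates.

In the next broadcast, each agent also reports whether $x^t$ violates any of its coalitions. If nobody reports a violation, the agents stop and output $x^t$.

**Theorem 1 (Finite-time convergence).** Let Assumptions 1 and 2 hold. The protocol stops within $4N\bar s+2$ rounds, hence within $(4N\bar s+2)\Delta$ steps, and every agent outputs $x^*$. Each message contains $O(N^6)$ coalitions and their values. $\square$

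### B. Convergence analysis

The nets exist by the standard argument of [12].

**Lemma 1.** Each weighted list has a net with at most $4N^4$ entries. $\square$

*Proof.* Adding a small positive multiple of $\mathbf 1$ to $x$ preserves the set of violated coalitions. Hence each such set is attained in an open cell of an arrangement of fewer than $2^N$ hyperplanes in $\mathbb R^N$. There are at most $2^{N^2}$ cells.

Draw $4N^4$ entries independently, in proportion to their weights. If a cell violates more than an $\eta$ fraction of the weight, the probability that it violates no drawn entry is at most $e^{-N^2}$. The union bound is less than one, so a net exists. An agent can find one by enumeration. ∎

The next lemma relies on the fact that the optimal supports of a linear program with varying right-hand side form a triangulation; see [13]. We prove the form we need.

**Lemma 2 (Listed certificate).** There is $\mathcal B\subseteq\mathcal S$ with $|\mathcal B|\le N$ such that:

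(i) every $x^{\mathcal R}\ne x^*$ violates a member of $\mathcal B$;

(ii) for each $i$, the bundle $\mathcal B_i:=\{S\in\mathcal B\mid i\in S\}$ is on the second list of agent $i$. $\square$

*Proof.* By the optimality conditions, the cone generated by the incidence vectors of the members of $\mathcal R$ tight at $x^{\mathcal R}$ contains $\mathbf 1$. It also contains $x^{\mathcal R}+\kappa\mathbf 1$ for some $\kappa$, and hence for all larger $\kappa$. There are finitely many families $\mathcal R$. So, for one sufficiently large $\kappa$, every $x^{\mathcal R}$ minimizes
$$\phi(x):=\tfrac12\|x\|^2+\kappa\,x(\mathcal I)$$
subject to the constraints in $\mathcal R$.

Let $a:=\nabla\phi(x^*)$. Then $x^*$ minimizes $a^\top x$ subject to all the constraints. By duality, the best representation $\lambda$ of $a$ satisfies $\sum_S\lambda_S\bar v(S)=a^\top x^*$. Let $\mathcal B$ be its support.

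(i) If $x^{\mathcal R}$ violates no member of $\mathcal B$, then $a^\top x^{\mathcal R}\ge a^\top x^*$. Therefore
$$\phi(x^*)\ge\phi(x^{\mathcal R})\ge\phi(x^*)+\tfrac12\|x^{\mathcal R}-x^*\|^2,$$
and $x^{\mathcal R}=x^*$.

(ii) The vector $c:=\sum_{S\in\mathcal B_i}\mathbf 1_S$ lies in $\{0,\dots,N\}^N$. It is represented by the indicator vector $\mu$ of $\mathcal B_i$. If $\mu'$ were a better representation of $c$, then $\lambda+\epsilon(\mu'-\mu)$ would be a better representation of $a$ for small $\epsilon>0$. Thus $\mu$ is best, and $\mathcal B_i$ is the entry indexed by $c$. ∎

*Proof (Theorem 1).* By Lemma 2(i), $x^t$ violates no coalition exactly when $x^t=x^*$. Suppose that the first $t$ proposals all differ from $x^*$.

By the net property, the total weight of a list grows by a factor of at most $1+N\eta=1+1/(4N)$ per round. If a list has $L$ entries and one of them is violated $k$ times, then $(N+1)^k\le Le^{t/(4N)}$. Hence
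$$k\le\log_{N+1}L+\frac{t}{4N}.\tag{1}$$

Each of the $t$ proposals violates some $S\in\mathcal B$. If $|S|\le\bar s$, then $\{S\}$ is on a first list. By (1) and $|\mathcal B|\le N$, such coalitions account for at most $N\bar s+t/4$ rounds.

The grand coalition is never violated, so any other round has $\bar s=\sqrt N$ and $|S|>\sqrt N$. In such a round, $\mathcal B_i$ is violated for *every* $i\in S$. By (1) and Lemma 2(ii), the bundles $\mathcal B_1,\dots,\mathcal B_N$ are violated at most $N^2+t/4$ times in total. So there are at most $(N^2+t/4)/\sqrt N\le N\bar s+t/4$ such rounds.

Altogether $t\le2N\bar s+t/2$, that is, $t\le4N\bar s$. One more round produces $x^*$, and one more confirms it. A flooded message contains $N$ records, each with $O(N^5)$ coalitions. ∎

### C. Discussion

The outcome does not depend on the network, on initial proposals or on the numbering of the agents. No stochastic weights are needed, and the robust core may be empty. Messages have polynomial length whenever the values do, although they are much longer than the payoff vectors exchanged in [1], [2]. Local computation is not polynomial in $N$; for $s=N$, the input of an agent already has exponential size.

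## IV. A Lower Bound for All Bargaining Protocols

### A. Statement of the bound

Let $H$ be a connected undirected graph on $\mathcal I$. Suppose it contains two disjoint sets, each of at least $N/4$ agents, at distance at least $d\ge1$. Let $H_Q$ be the $Q$-connected network in which all links of $H$ are active at steps $Q,2Q,\dots$, and none at other steps.

**Theorem 2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold and let $N\ge s\ge c_0^{-1}\log(Nb)$. Consider games with one scenario, whose values are dyadic rationals of $O(N^{3/2})$ bits. Suppose that a protocol on $H_Q$ with $b$-bit messages finds a core payoff with probability at least $2/3$ in every such game with nonempty core. Then its worst-case number of steps is at least
$$c_0\,dQ\,\frac{N\bar s}{\log^2(Nb)}.$$
The same bound holds if all agents must decide whether the core is empty. $\square$

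With $v(\varnothing)=0$, a scenario is *convex* if $v(S)+v(S')\le v(S\cup S')+v(S\cap S')$ for all $S,S'$. It is *superadditive* if this holds for disjoint $S,S'$.

**Corollary 1.** For $s=N$, the bound of Theorem 2 also holds for robust games with $N$ superadditive scenarios, and for robust games with $2^N-2$ convex scenarios. $\square$

### B. A family of hard games

We encode a pointer-chasing problem [14] in the core. For $s=N$, the chain has about $N^{3/2}$ pointers, so variables must be reused at finer and finer scales. A constraint that reads a reused variable has to subtract what was written there earlier. Its value could therefore reveal earlier pointers to all members of the coalition.

To prevent this, we write each pointer as the difference of two random shares, as in additive secret sharing. The shares are stored in two blocks of variables that never meet again. Each share is also hidden in a table, at a position that occurs later in the chain. A round-robin tournament among about $\sqrt N$ blocks of $\sqrt N$ variables provides about $N$ such meetings.

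Nested convex encodings appear in [7], and pointer chasing is combined with set intersection in [16].

*Parameters.* Let $q$ be odd and $n\ge1$. Both are chosen in the proof of Theorem 2, with $q\le\sqrt N$. Put
$$m:=\lceil12\log(Nb)\rceil,\quad M:=2^m,\quad P:=M^2,\quad\Gamma:=M^5,\quad\Lambda:=\Gamma^{q+3},$$
$$G:=nq^2,\qquad T:=G(q+3).$$

*Schedule.* There are $n$ leagues. Each has its own $q$ left blocks and $q$ right blocks, and runs for $q$ epochs. In epoch $e\in\{1,\dots,q\}$, left block $j$ meets right block $j+e\bmod q$, for every $j$.

A meeting is called a *stage*. Number the stages $g=1,\dots,G$, league by league and epoch by epoch. Stage $g$ has left block $l_g$, right block $r_g$ and epoch $e_g$. Each block is used once in each epoch of its league, and two distinct stages share at most one block. Write
$$\langle g,j\rangle:=(g-1)(q+3)+j\quad(0\le j\le q+2),\qquad k_g:=\langle g,q+2\rangle.$$

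*Data.* The data are *pointer tables* $\pi_0,\dots,\pi_{T-1}:[M]\to[M]$ and, for each stage, *share tables* $\alpha_g,\beta_g:[M]\to[P]^q$. Define
$$u_0:=0,\qquad u_{\tau+1}:=\pi_\tau(u_\tau),\qquad w_g:=u_{k_g},\qquad\chi:=(-1)^{u_T}.$$
We call $w_g$ the *key* of stage $g$. The data are *consistent* if
$$\alpha_g(w_g)_j-\beta_g(w_g)_j=u_{\langle g,j\rangle}\qquad(1\le g\le G,\ 1\le j\le q).\tag{2}$$

*Units and guesses.* Each stage has four *units*, with roles A, B, C, D. Number all units $X=1,\dots,4G$ in order. For $j\le q$, the table $\pi_{\langle g,j\rangle}$ is held by unit A of stage $g$ if $j$ is even, and by unit B if $j$ is odd. Unit C holds $\pi_{k_g-1}$, and unit D holds $\pi_{k_g}$.

A *guess* of a unit of stage $g$ consists of

- a value $\hat u_\tau\in[M]$ for each table $\pi_\tau$ that it holds;
- a value $\hat w_f\in[M]$ for each stage $f<g$ that shares a block with $g$.

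For each table it holds, the unit sets $\hat u_{\tau+1}:=\pi_\tau(\hat u_\tau)$, except that $\hat u_T$ is replaced by $(-1)^{\hat u_T}$. Unit C also sets $\hat w_g:=\hat u_{k_g}$. The *true guess* uses the actual values $u_\tau$ and $w_f$.

*Variables.* Each block $p$ has cells $y_{p,1},\dots,y_{p,q}$ and a key register $z_p$. There is a variable $\xi_\tau$ for each $\tau\in\{0,\dots,T\}$ not of the form $\langle g,j\rangle$ with $1\le j\le q$. Finally, there are variables $h_2,\dots,h_{4G}$, and we put $h_1=h_{4G+1}=0$.

*Inequalities.* Let $\sigma>0$ be a scale, fixed in Lemma 5. Define
$$\sigma_\tau:=\sigma\Gamma^{-\tau},\qquad\mu_g:=\Gamma^{q-e_g},\qquad\psi_\tau(u,t):=ut-\tfrac12\sigma_\tau u^2.$$
Given a guess, let $t_\tau:=\xi_\tau$ whenever that variable exists. For $1\le j\le q$, let
$$t_{\langle g,j\rangle}:=y_{l_g,j}-y_{r_g,j}-\sum_{f<g:\ l_f=l_g}\sigma_{\langle f,j\rangle}\alpha_f(\hat w_f)_j+\sum_{f<g:\ r_f=r_g}\sigma_{\langle f,j\rangle}\beta_f(\hat w_f)_j .$$
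For a stage $f$ that uses block $p$, define the *key term*
$$K_{f,p}:=\psi_{k_f}\Big(\hat w_f,\ \mu_fz_p-\sum_{f'<f\text{ using }p}\frac{\mu_f}{\mu_{f'}}\,\sigma_{k_{f'}}\hat w_{f'}\Big).$$

Let $\theta_g:=1$ if $e_g<q$, and $\theta_g:=0$ otherwise. Let $\nu_\tau:=\Lambda$ if $\tau=\langle g,0\rangle$ for a stage $g>1$ that opens an epoch, and $\nu_\tau:=1$ otherwise. Let $\bar\nu_X$ be the largest $\nu_\tau$ among the tables held by $X$. For a unit $X$ of stage $g$, put
$$\begin{aligned}F_X:={}&\sum_{\pi_\tau\text{ held by }X}\big[\nu_\tau\psi_\tau(\hat u_\tau,t_\tau)-\psi_{\tau+1}(\hat u_{\tau+1},t_{\tau+1})\big]\\&+(\Lambda-\theta_g)\sum_{p\in\{l_g,r_g\}}\ \sum_{f<g\text{ using }p}K_{f,p}\\&-4\theta_g\,\mathbb 1[X\text{ has role C}]\,(K_{g,l_g}+K_{g,r_g}).\end{aligned}$$
For each guess, this is an affine function of the variables. Our linear system is
$$F_X\le\bar\nu_Xh_X-h_{X+1}\qquad\text{for every unit }X\text{ and every guess of }X.\tag{3}$$

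**Lemma 3.** Every solution of (3) satisfies $\chi\,\xi_T\ge\sigma_T/2$. $\square$

*Proof.* Give unit $X$ the weight $\omega_X:=\Lambda^{-E}$, where $E$ counts the epochs, over all leagues, completed before its stage. Then $\omega_X\bar\nu_X=\omega_{X-1}$ for $X>1$. Add the inequalities for the true guesses with these weights. The right-hand sides telescope to zero.

On the left, $\psi_0(0,t_0)=0$. For $1\le\tau<T$, the term $\psi_\tau(u_\tau,t_\tau)$ appears twice, with opposite coefficients.

Consider a key term $K_{f,p}$. If $e_f=q$, its coefficient is zero. Otherwise let $E':=q-e_f$. The term appears in four units in each of the $E'$ remaining epochs of the league. Relative to the weight of stage $f$, these contribute
$$4\Big(\sum_{i=1}^{E'-1}\Lambda^{-i}(\Lambda-1)+\Lambda^{-E'}\Lambda\Big)=4.$$
This cancels the coefficient $-4$ in unit C of stage $f$. Thus, for the true guesses and identically in the variables,
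$$\sum_X\omega_X\,(F_X-\bar\nu_Xh_X+h_{X+1})=-\omega_{4G}\,(\chi\,\xi_T-\sigma_T/2).\tag{4}$$
The left-hand side is nonpositive at every solution. ∎

**Lemma 4.** If the data are consistent, then (3) has a solution. $\square$

*Proof.* Define the *reference point* as follows. For a left block $p$, put
$$y_{p,j}:=\sum_{g\text{ using }p}\sigma_{\langle g,j\rangle}\alpha_g(w_g)_j,$$
and use $\beta_g$ instead for a right block. For every block put $z_p:=\sum_{g\text{ using }p}\sigma_{k_g}w_g/\mu_g$. Put $\xi_\tau:=\sigma_\tau u_\tau$ for $\tau<T$, and $\xi_T:=\sigma_T\chi$.

Choose $h_2,\dots,h_{4G}$ successively so that the true-guess inequalities of units $1,\dots,4G-1$ are tight. By (4), the last one holds too. It remains to show that, at this point, the true guess maximizes each $F_X$.

Under the true guess, each term $\psi_\tau(u,t)$, including each key term, has
$$t=\sigma_\tau(u+\epsilon),\qquad|\epsilon|\le\tfrac14.\tag{5}$$
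For the variables $\xi_\tau$, we have $\epsilon=0$. For cells, earlier stages are subtracted exactly, and (2) gives the main term. Later stages contribute $|\epsilon|\le2P/\Gamma$. For $K_{f,p}$, a later stage $f'$ contributes at most $M\Gamma^{(e_{f'}-e_f)-(q+3)(f'-f)}$ to $\epsilon$. Since $1\le e_{f'}-e_f\le f'-f$, these contributions sum to at most $2M/\Gamma$.

We use two elementary estimates. First, (5) implies that, for every integer $\hat u\ne u$,
$$\psi_\tau(\hat u,t)-\psi_\tau(u,t)=\sigma_\tau\big[(\hat u-u)\epsilon-\tfrac12(\hat u-u)^2\big]\le-\sigma_\tau/4.\tag{6}$$
Second, if $R\ge M\sigma_\tau$, then
$$\psi_\tau\text{ varies by at most }4MR\text{ on }\{|u|\le M,\ |t|\le R\}.\tag{7}$$

*Case 1: all guessed keys of earlier stages are correct.* All second arguments then have their true values. A wrong $\hat u_\tau$ lowers its own term by at least $\sigma_\tau/4$, by (6). It also affects the term with index $\tau+1$ and, in role C, two key terms with coefficients of size at most $4$. By (7), these gain at most $36M^2\sigma_{\tau+1}<\sigma_\tau/4$ in total. So every wrong $\hat u_\tau$ lowers $F_X$.

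*Case 2: some guessed key of an earlier stage is wrong.* Let $f$ be the earliest such stage, and put $a:=\sigma_{k_f}$. Key terms of stages before $f$ are unchanged. The key term of $f$ keeps its true second argument. By (6), it lowers $F_X$ by at least $\Lambda a/8$.

There are at most $2q$ later key terms, with coefficients of size at most $\Lambda$. Every ratio of the $\mu$'s in the definition of a key term is at most $1/\Gamma$. Hence the second arguments of these terms move by at most $2Ma/\Gamma$, and have size at most $3Ma/\Gamma$. By (7), these terms gain at most
$$24qM^2\Lambda a/\Gamma\le24\Lambda a/M^2.$$

A term with coefficient $\nu_\tau=\Lambda$ has second argument $\xi_\tau$, so it cannot increase, by (6).

At most $q+1$ terms remain, each with coefficient $\pm1$. Their second arguments move by at most $2P\sigma_{\langle f,1\rangle}=2M^2\Gamma^{q+1}a$, and have size at most $3M^2\Gamma^{q+1}a$. By (7), they gain at most
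$$12(q+1)M^3\Gamma^{q+1}a\le\Lambda a/M^2.$$
The total gain is at most $25\Lambda a/M^2<\Lambda a/8$. ∎

We now turn (3) into a game. An agent *sees* a table if its input can depend on that table.

**Lemma 5.** There is an absolute constant $C_1\ge1$ such that the following holds whenever $C_1qm\le s$ and $C_1nq^2m\le N/4$. Every choice of data defines a game $v$, with dyadic values of $O(mT)$ bits, such that:

(i) if the data are consistent, the core is nonempty;

(ii) there is a fixed agent $i_0$, who sees no table, with $\chi\,(x_{i_0}-1)\ge\sigma_T/2$ throughout the core;

(iii) the agents who see tables form two disjoint *sides*, each of at most $N/4$ agents. Among pointer tables, one side sees only even-indexed ones and the other only odd-indexed ones;

(iv) an agent who sees $\pi_{k_g-1}$ or $\pi_{k_g}$ for some $g$ sees no share table;

(v) no agent sees both $\alpha_f$ and $\beta_f$, for any $f$. $\square$

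*Proof.* The variables have integer coefficients in (3). The coefficients have $O(qm)$ bits for the $2nq$ key registers, and for the $O(nq)$ variables $\xi_\tau,h_X$ that are multiplied by $\Lambda$. They have $O(m)$ bits for the other $O(nq^2)$ variables.

Expand each coefficient in binary, keeping its sign. Each inequality becomes a signed sum of $O(qm)$ distinct *multiples* $2^i\zeta$ of variables $\zeta$. Only $O(nq^2m)$ multiples are needed for all possible data.

We represent a number by a pair of agents $(i^+,i^-)$. Give each pair value $2$, each unpaired agent value $1$, and the grand coalition value $N$. These coalitions are tight throughout the core, so a pair represents the number
$$x_{i^+}-1=1-x_{i^-}.$$
Consider an inequality saying that a signed sum of represented numbers is at least $\gamma$. It is the core constraint of the coalition $S$ that contains $i^+$ or $i^-$ from each pair involved, according to the sign, with value $|S|+\gamma$.

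Give each multiple a *master* pair and a spare pair. Require each spare to equal its master. Require the master of $2^{i+1}\zeta$ to equal the sum of the master and the spare of $2^i\zeta$. Then add the following *copy* pairs, each required to equal its master:

- for a multiple of a block variable, one copy for each of the four roles;
- for a multiple of any other variable, one copy for each of the at most two units in which it occurs.

Each of these equations is a pair of core constraints that does not depend on the data. Write every inequality (3) using the copies that belong to its unit or role. If a coalition receives several values, keep the largest. Give all remaining admissible coalitions value zero. This uses $O(nq^2m)$ paired agents and coalitions of size $O(qm)$, which determines $C_1$.

The reference point and the constants $\gamma$ are proportional to $\sigma$. For $\sigma=1$, the constants are dyadic with $O(mT)$ bits, and the multiples at the reference point have size $2^{O(mT)}$. Choose $\sigma=2^{-O(mT)}$, independently of the data, so that all these numbers have size at most $1/(4N)$.

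For consistent data, the reference point then gives a core payoff with
$$|x_i-1|\le1/(4N)\qquad\text{for all }i.\tag{8}$$
This proves (i). Lemma 3 gives (ii), with $i_0$ the agent $i^+$ of the master pair of $\xi_T$.

Only agents in copy pairs see tables. The units that use a given copy have the same role, and their stages have a common block $p$. Since $q$ is odd, roles A and C hold the even-indexed pointer tables, and roles B and D hold the odd-indexed ones. This proves (iii). The inequalities of roles C and D involve no share table, which proves (iv).

For (v), an agent sees $\alpha_f$ only through a stage $g>f$ with $l_g=l_f$. It sees $\beta_f$ only through a stage $g'>f$ with $r_{g'}=r_f$. If $p$ is a left block, then $p=l_f$, so $g'$ shares both blocks with $f$. This is impossible. The case of a right block is symmetric. ∎

### C. Communication analysis

Place the two sides in the two distant sets of $H$. Fix a deterministic protocol, extended arbitrarily to all inputs. In this subsection we assume $T\le N^{3/2}$, which our choice of parameters will ensure.

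A *phase* consists of $d$ consecutive active steps. We consider at most $T$ phases. Let $\Pi_t$ consist of the messages sent by the two sides at active steps of the first $t$ phases. The remaining agents have fixed inputs, so their messages and outputs are determined by $\Pi_t$.

The sides are at distance at least $d$. Hence the messages of one side in phase $t+1$ are determined by $\Pi_t$ and the inputs of that side. A *partial transcript* is either $\Pi_t$, or $\Pi_t$ together with the messages of one side in phase $t+1$. It has at most $J:=bN^4$ bits. Put
$$\delta:=(J/M)^{1/4}\le N^{-2}.$$

The next two lemmas are forms of the standard rectangle and entropy arguments; compare [14], [15].

**Lemma 6.** Take disjoint groups of tables such that no agent sees tables from two groups. Let $Z$ consist of all other tables, and let $Y$ be a partial transcript. If the groups are independent given $Z$, then they are independent given $(Z,Y)$. $\square$

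*Proof.* The event $Y=y$ says that each agent, on receiving the messages determined by $y$, sends those recorded in $y$. For fixed $Z$, each agent's condition involves at most one group. The indicator of the event therefore factorizes over the groups. ∎

For a function $\varphi(v,u)$ with $u\in[M]$, let $\bar\varphi(v)$ be its average over $u$. For finite random variables $V$ and $U\in[M]$, define
$$\operatorname{bias}(U\mid V):=\sup_{0\le\varphi\le1}\Big(\mathbb E\,\varphi(V,U)-\max_v\bar\varphi(v)\Big).$$
The bias cannot increase when $V$ is replaced by a function of $V$. It is at most the expected total variation distance between the law of $U$ given $V$ and the uniform law. This measure makes the errors add along the chain.

**Lemma 7.** (i) Let $\Theta$ be a uniformly random table on $[M]$, independent of $Z$. Let $V=(Z,Y)$, where $Y$ is a partial transcript. Let $\rho_\Theta(v,u)$ be the total variation distance from uniform of the law of $\Theta(u)$ given $V=v$. Then $\mathbb E\,\bar\rho_\Theta(V)\le\delta^2$.

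(ii) For all $V,U$ and all functions $\varphi,\rho$ with values in $[0,1]$,
$$\mathbb E\min\{1,(\varphi+\rho)(V,U)\}\le\operatorname{bias}(U\mid V)+\max_v\bar\varphi(v)+2\sqrt{\mathbb E\,\bar\rho(V)}.\qquad\square$$

*Proof.* (i) The entries of $\Theta$ are independent, so the mutual informations satisfy
$$\sum_uI(\Theta(u);V)\le I(\Theta;V)=I(\Theta;Y\mid Z)\le J.$$
The inequalities of Pinsker and Jensen give $\mathbb E\,\bar\rho_\Theta(V)\le\sqrt{J/M}$.

(ii) Let $a:=\sqrt{\mathbb E\,\bar\rho(V)}$. By Markov's inequality, the event $\bar\rho(V)>a$ has probability at most $a$. Replace $\rho(v,\cdot)$ by zero wherever $\bar\rho(v)>a$, which changes the expectation by at most $a$. The averages of $\min\{1,\varphi+\rho\}$ over $u$ are now at most $\max\bar\varphi+a$. Apply the definition of bias. ∎

Under $\mathbb P_0$, let all tables be independent and uniform. Let $\mathbb P_g$ be $\mathbb P_0$ conditioned on (2) holding *modulo $P$* for stages $1,\dots,g$. This conditioning involves no $\pi_\tau$ with $\tau\ge k_g$ and no share table of a later stage. Those tables remain uniform and independent of everything else.

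For a set $\mathcal U$ of tables, let $\varepsilon_g(\tau,t,\mathcal U)$ be the bias of $u_\tau$ under $\mathbb P_g$, given $\Pi_t$ and all tables outside $\mathcal U$.

**Lemma 8.** Let $1\le g\le G$, $k:=k_g$ and $\mathcal U_g:=\{\pi_{k-1},\alpha_g,\beta_g\}$. Then:

(a) if $\tau=\langle g,j\rangle\ge1$ and $j\le q+1$, then
$$\varepsilon_{g-1}(\tau+1,t+1,\{\pi_\tau\})\le\varepsilon_{g-1}(\tau,t,\{\pi_{\tau-1}\})+2\delta;$$

(b) $\varepsilon_g(k,t,\mathcal U_g)\le\varepsilon_{g-1}(k,t,\{\pi_{k-1}\})+3\delta$;

(c) $\varepsilon_g(k+1,t,\{\pi_k\})\le\varepsilon_g(k,t,\mathcal U_g)+2\delta$. $\square$

*Proof.* We treat (a) and (c) together.

- For (a), work under $\mathbb P_{g-1}$ and take $\mathcal U:=\{\pi_{\tau-1}\}$. Let $Y$ consist of $\Pi_t$ and the phase-$(t+1)$ messages of the side with the parity of $\tau$. This side does not see $\pi_{\tau-1}$.
- For (c), work under $\mathbb P_g$ and take $\tau:=k$, $\mathcal U:=\mathcal U_g$ and $Y:=\Pi_t$.

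Let $Z$ consist of the tables outside $\mathcal U\cup\{\pi_\tau\}$, and put $V:=(Z,Y)$. In both cases $V$ is determined by $\Pi_t$ and the tables outside $\mathcal U$. So $\operatorname{bias}(u_\tau\mid V)$ is at most the bias on the right-hand side of the claim.

By Lemma 5(iii)–(iv) and Lemma 6, $\pi_\tau$ is independent of $\mathcal U$ given $V$. Also, $(V,\mathcal U)$ determines $u_\tau$. Given $(V,\mathcal U)$, the law of $u_{\tau+1}=\pi_\tau(u_\tau)$ is therefore at distance $\rho_{\pi_\tau}(V,u_\tau)$ from uniform. Lemma 7 with $\varphi=0$ gives
$$\operatorname{bias}(u_{\tau+1}\mid V,\mathcal U)\le\operatorname{bias}(u_\tau\mid V)+2\delta.$$
This proves (c). In (a), the other side does not see $\pi_\tau$, so $(V,\mathcal U)$ determines all of $\Pi_{t+1}$. This proves (a).

For (b), let $Z$ consist of the tables outside $\mathcal U_g$, and put $V:=(Z,\Pi_t)$. Then $V$ determines $u_{k-1}$ and the vector $\mathbf u:=(u_{\langle g,1\rangle},\dots,u_{\langle g,q\rangle})$. By Lemma 5(iv)–(v) and Lemma 6, the tables $\pi_{k-1},\alpha_g,\beta_g$ are independent given $V$ under $\mathbb P_{g-1}$.

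Fix values $v$ and $w$. Let $A$ and $B$ be the densities of $\alpha_g(w)$ and $\beta_g(w)$ given $V=v$ under $\mathbb P_{g-1}$, relative to the uniform law on $\mathbb Z_P^q$. The congruences of stage $g$ have probability $P^{-q}$. Hence
$$\mathbb P_g(V=v,w_g=w)=\mathbb P_{g-1}(V=v,w_g=w)\cdot P^{-q}\sum_{a\in\mathbb Z_P^q}A(a)B(a-\mathbf u).$$
For nonnegative numbers, $AB\ge\min\{A,1\}+\min\{B,1\}-1$. The averages of $\min\{A,1\}$ and $\min\{B,1\}$ are $1-\rho_{\alpha_g}(v,w)$ and $1-\rho_{\beta_g}(v,w)$. So the factor multiplying $\mathbb P_{g-1}$ is at least $1-\rho(v,w)$, where $\rho:=\min\{1,\rho_{\alpha_g}+\rho_{\beta_g}\}$.

For every function $\varphi(V,w_g)$ with values in $[0,1]$, it follows that
$$\mathbb E_g\varphi\le1-\mathbb E_{g-1}[(1-\varphi)(1-\rho)]\le\mathbb E_{g-1}\min\{1,\varphi+\rho\}.$$
By Lemma 7(i), $\mathbb E_{g-1}\bar\rho(V)\le2\delta^2$. Since $V$ is determined by $\Pi_t$ and the tables other than $\pi_{k-1}$, Lemma 7(ii) gives (b). ∎

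*Proof (Theorem 2).* Let $q$ be the largest odd integer with
$$q\le\min\Big\{\frac{s}{C_1m},\ \sqrt{\frac{N}{4C_1m}}\Big\},\qquad\text{and let}\qquad n:=\Big\lfloor\frac{N}{4C_1q^2m}\Big\rfloor.$$
For small enough $c_0$, the hypothesis ensures that $q,n\ge1$ and that $N$ exceeds any prescribed constant. Lemma 5 applies, and
$$mT\le4mnq^3\le N^{3/2},\qquad t^*:=G(q+2)-1\ge nq^3=\Omega(N\bar s/m^2).$$

Initially $\varepsilon_0(1,0,\{\pi_0\})=0$. For $g=1,\dots,G$ in turn, apply Lemma 8(a) along stage $g$, then (b), then (c). Part (a) is used $t^*$ times. We obtain
$$\varepsilon_G(T,t^*,\{\pi_{T-1}\})\le2T\delta+3G\delta\le5N^{-1/2}.$$
Since $M$ is even, no function of $\Pi_{t^*}$ equals $\chi$ with probability greater than $1/2+5N^{-1/2}$ under $\mathbb P_G$.

Under $\mathbb P_G$, each $\beta_g(w_g)_j$ is uniform on $[P]$. A congruence in (2) can fail to be an equality only if $\beta_g(w_g)_j>P-M$. So the data are inconsistent with probability at most $Gq/M\le N^{-10}$.

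Suppose that a protocol finds a core payoff with probability at least $2/3$ within $t^*dQ$ steps. By Lemma 5(i)–(ii), its random bits can be fixed so that the sign of $x_{i_0}-1$ equals $\chi$ with probability at least $2/3-N^{-10}$ under $\mathbb P_G$. The output of $i_0$ is a function of $\Pi_{t^*}$, so this is a contradiction for large $N$.

For the decision problem, also set $v(\{i_0\}):=1$. For consistent data, the core is then nonempty exactly when $\chi=1$. The same argument applies to the verdict of $i_0$. ∎

*Proof (Corollary 1).* Let $v$ be one of the hard games. Put
$$\gamma_S:=\max\{v(S)-|S|,-\tfrac14\}\in[-\tfrac14,\tfrac14],\qquad v'(S):=2N|S|+\gamma_S.$$
After subtracting $(2N-1)\mathbf 1$, the core of $v'$ lies in the core of $v$. By (8), it contains the reference payoff whenever the core of $v$ does. It thus suffices to write $v'$ as an envelope of scenarios whose value at $S$ depends on the data only through $\gamma_S$.

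*Superadditive scenarios.* For $i\in\mathcal I$, let $v_i(S):=v'(S)$ if $i\in S$. For all other nonempty $S$, let $v_i(S):=2N|S|-(N-|S|)$. These scenarios have envelope $v'$.

Let $S,S'$ be disjoint and nonempty. If $i\in S$, superadditivity reads $\gamma_S-(N-|S'|)\le\gamma_{S\cup S'}$, which holds because $N-|S'|\ge1$. If $i\notin S\cup S'$, it holds with slack $N$.

*Convex scenarios.* For each nonempty proper $R\subset\mathcal I$, delete from the complete directed graph all arcs leaving $R$. Let $\operatorname{cut}_R(S)$ count the remaining arcs that leave $S$. Define
$$v_R(S):=2N|S|-\operatorname{cut}_R(S)+\gamma_S\,\mathbb 1[S=R].$$
The cut is zero on $\varnothing$, $R$ and $\mathcal I$, and at least one elsewhere. So the envelope is again $v'$.

For nested sets $S,S'$, the convexity inequality is an identity. Otherwise, its slack before the last term is added equals the number of arcs between $S\setminus S'$ and $S'\setminus S$, which is at least one. The last term changes the slack by at most $1/4$. ∎

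### D. Discussion

Take $s=N$, values of $O(N^{3/2})$ bits, and messages of a polynomial length sufficient for Theorem 1. Up to a factor $O(\log^2N)$, the optimal time is then $N^{3/2}$ on the static complete graph. In the worst case over $Q$-connected networks it is $QN^{5/2}$, and a path attains this. The bound grows linearly with the coalition size up to $\sqrt N$, and larger coalitions cost nothing more.

Corollary 1 measures a cost of robustness. In a single convex game, agent $i$ can announce $v(\{1,\dots,i\})$, and the resulting vector of marginal contributions lies in the core [17]. Uncertainty about which convex game is played can raise the cost from one round to nearly $N^{3/2}$.

The lower bound has two limits. First, it concerns exact or very accurate payoffs. By Lemma 5(ii), it extends to outputs within distance $\sigma_T/4=2^{-O(N^{3/2})}$ of the core. It therefore covers finite-precision implementations of the bargaining protocols in [1], [2] run to that accuracy, but says nothing about coarse approximation. Second, it does not cover a single superadditive scenario.

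## V. Conclusion

When agents know the values of their own coalitions and exchange polynomial-length messages, finding an exact robust-core payoff takes $N^{3/2}$ broadcast rounds in the worst case, up to logarithmic factors. A deterministic protocol attains this bound with unrestricted local computation. It remains open whether a single superadditive game, or a coarse approximation, can be handled in substantially fewer rounds.
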